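# Undecidable termination of greedy flow augmentation in an integer network whose source splits the flow into equal halves

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pure network with integer capacities, always making the largest possible augmentation yields a maximal flow after polynomially many steps. Koene's optimality criterion makes the same method available for a network in which the source is the only processing node. It will be shown that no computable bound on the number of steps remains when the source splits the flow into equal halves or, more generally, has two equal fractions. On one fixed planar acyclic graph it is undecidable, given integer capacities, whether the method stops when started from the zero flow. This holds however ties are broken.

## 1. Introduction.

A refining node divides the flow it receives over its outgoing arcs in prescribed proportions. Koene [9] studied the maximal flow problem in which the source is such a node, with $p$ outgoing arcs, and all other nodes merely conserve flow. He extended the optimality criterion of Ford and Fulkerson [6]: a flow can be improved exactly when each of the $p$ arcs is the first arc of a flow augmenting path. His solution procedure takes another route and solves at most $\frac12p(p-1)+1$ pure maximal flow problems. Methods for the closely related sharing problems need $O(p)$ such problems [8], or one parametric preflow computation [7].

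This paper asks how far the analogy with pure networks extends. There the criterion is also an algorithm, and with integer capacities every choice of paths gives a finite procedure. The greedy choice, a largest augmentation at every step, needs polynomially many steps (Edmonds and Karp [4]). Infinite runs require irrational capacities. Examples are given in [6, 13], and for the greedy choice by Queyranne [12], whose work is the closest to the present paper.

It will be shown that this part of the theory fails already for $p=2$, equal halves and integer capacities. The greedy method can run forever, and **whether it does so is undecidable, even on a fixed graph and for every way of breaking ties.** Hence no computable function of the data bounds the length of the runs that do stop. The result concerns the method only. The problem itself is solvable in polynomial time, and Koene's own procedure is not affected.

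Flow algorithms have been made to compute before. Backman and Huynh [1] carry out Euclid's algorithm with suitably chosen augmenting paths. Disser and Skutella [3] and Fearnley and Savani [5] encode NP-hard and PSPACE-hard problems in finite runs of the simplex method. Here the paths cannot be chosen: the capacities must force them throughout a computation of unbounded length. The simulation of machines by piecewise linear maps, used in Lemma 1, is a standard device; see for instance [10].

Chapter 2 contains the definitions. Chapter 3 describes networks in which the largest augmentation is forced, and Chapter 4 makes such a network simulate a counter machine. Two small examples follow in Chapter 5.

## 2. Problem statement, definitions, assumptions.

Let $G(N,A)$ be a directed graph with source $s$, sink $t$ and capacities $c_a$, $a\in A$. No arc enters $s$. The arcs leaving $s$ are $(s,1),\dots,(s,p)$, and they have positive fractions $\alpha_1,\dots,\alpha_p$ with sum 1. A flow $x$ from $s$ to $t$ of value $f$ is *feasible* if

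$$0\le x_a\le c_a\quad(a\in A),\qquad x_{si}=\alpha_i f\quad(i=1,\dots,p).\tag{1}$$

The problem is to maximize $f$.

The *room* of an arc $a$ is $c_a-x_a$ in the forward direction and $x_a$ in the reverse direction. A path has distinct nodes and may use arcs in either direction. It is *unsaturated* if each of its arcs has positive room in the direction used.

**Optimality criterion** [9, Theorem 1]. *A feasible flow fails to be maximal if and only if, for every $i$, there is an unsaturated path $(s,i,\dots,t)$.*

(In [9] the capacities of the source arcs are normalized. The criterion does not need this, since a flow which saturates a source arc is maximal.)

Given such paths $P_1,\dots,P_p$, an *augmentation* sends $\alpha_i\Delta$ along $P_i$ for all $i$ simultaneously, with $\Delta$ as large as (1) permits.

**Greedy method.**

1. Start with the zero flow.
2. If the flow is maximal, stop.
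3. Choose paths $P_1,\dots,P_p$ for which $\Delta$ is largest, breaking ties arbitrarily. Augment and go to 2.

For $p=1$ this is the method of [4]. For equal halves step 3 is also easy, by the rounding technique of [2]. The best amount $\delta$ per path is the room, or half the room, of some arc. Each candidate can be tested by an integer flow problem with capacities $\lfloor\text{room}/\delta\rfloor$.

Two assumptions are made in Chapters 3 to 5.

1. $p\ge2$ and $\alpha_1=\alpha_2$. The fractions are fixed and otherwise arbitrary.
2. Parallel arcs are allowed. They can be removed by subdivision, which does not affect the method.

## 3. Forced augmentations.

Let $D$ be a matrix with $r$ rows and entries in $\{-1,0,1,2\}$. Let $\tau^0$ be a vector of positive integers with $D\tau^0=0$. The network $G(D,\tau^0)$ has nodes $s,1,\dots,p$, nodes $w_0,\dots,w_r=t$, and nodes $u_j,v_j$ for $j=1,\dots,r$.

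The following arcs all receive the capacity $(\lfloor1/\alpha_1\rfloor+1)\sum_l\tau^0_l$:

- the source arcs;
- the arcs $(1,w_0)$ and $(2,w_0)$, and the arcs $(i,t)$ for $i\ge3$;
- the *rungs* $(v_j,u_j)$.

In addition, for every row $j$ and column $l$ there are four *links of column $l$*, each of capacity $\tau^0_l$:

| $D_{jl}$ | two links from $w_{j-1}$ to | two links into $w_j$ from |
|---|---|---|
| $-1$ | $u_j,\ v_j$ | $u_j,\ u_j$ |
| $0$ | $u_j,\ u_j$ | $u_j,\ u_j$ |
| $1$ | $u_j,\ u_j$ | $u_j,\ v_j$ |
| $2$ | $u_j,\ u_j$ | $v_j,\ v_j$ |

The part between $w_0$ and $t$ is a series of $r$ Wheatstone bridges. The graph is planar and acyclic, and it depends on $D$ but not on $\tau^0$. Every feasible flow has $f\le\sum_l\tau_l^0/\alpha_1$, and no arc carries more than $f$. So only links can reach their capacity.

A feasible flow is said to be *in state* $\tau$ if, for each $l$, every link of column $l$ has forward room $\tau_l$. The state determines the flow. The zero flow is in state $\tau^0$, and a flow in state $0$ is maximal. Conservation at $v_j$ shows that rung $j$ carries

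$$-\sum_l D_{jl}(\tau^0_l-\tau_l)=(D\tau)_j.\tag{2}$$

Write $\mathbf e_l$ for the $l$-th unit vector.

**Theorem 1.** *Let a feasible flow be in state $\tau$, let $l$ be a column, and put*

$$\delta=\max\{\delta'\le\tau_l:\ D(\tau-\delta'\mathbf e_l)\ge0\}.\tag{3}$$

*Suppose that $\delta>\tau_l/2$ and that $\delta>\tau_{l'}$ for all $l'\ne l$. Then the flow is not maximal, and every largest augmentation leads to state $\tau-\delta\mathbf e_l$.*

**Proof.** In bridge $j$, pair the four links of column $l$ into two routes from $w_{j-1}$ to $w_j$. Together the routes use the rung $D_{jl}$ times in reverse if $D_{jl}\ge0$, and once forward if $D_{jl}=-1$. Joining the routes of all bridges gives paths $P_1$ and $P_2$. For $i\ge3$ the only path is $(s,i,t)$. By (2) and (3) these paths are unsaturated, and their augmentation sends exactly $\delta$ along each of $P_1$ and $P_2$.

Now consider any augmentation which sends $\delta'\ge\delta$ along each of its first two paths. Since a path repeats no node, each of them uses in bridge $j$ exactly one link leaving $w_{j-1}$ and one link entering $w_j$, both forward. These links belong to column $l$, because $\delta'>\tau_{l'}$ for $l'\ne l$. The two paths share no link, because $2\delta'>\tau_l$. Hence every link of column $l$ is used exactly once, and the new state is $\tau-\delta'\mathbf e_l$. By (2) and (3), $\delta'=\delta$. □

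## 4. Simulation procedure.

Under the conditions of Theorem 1 the greedy method lowers the largest coordinate of $\tau$ as far as the inequalities $\tau\ge0$, $D\tau\ge0$ allow. This process will be made to compute.

A *counter machine* has finitely many counters, holding nonnegative integers, and finitely many instructions. An instruction either increases a counter, or tests a counter for zero and decreases it if it is positive. Each outcome names the next instruction. There is one halting instruction, which will be regarded as repeating forever. By a theorem of Minsky [11, Chapter 14] there is a machine $M$ for which it is undecidable whether it halts on input $k$, that is, when started with $k$ in its first counter and zero in the others. Fix such a machine.

First $M$ is replaced by a recurrence. A list of *gates* $g=1,\dots,h$ generates numbers $y_g(n)$, $n\ge1$, from initial values $y_g(0)$. Each gate has one or two *clauses* $(\kappa,I)$, the same for every $n$. Here $\kappa\in\{1,2\}$, and $I$ is a set of one or two *inputs*. An input is either some $y_{g'}(n)$ with $g'<g$, or any $y_{g'}(n-1)$. The recurrence is

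$$y_g(n)=\max_{(\kappa,I)}\Bigl(-\frac1\kappa\sum_{y\in I}y\Bigr).\tag{4}$$

**Lemma 1.** *There are a list of gates, two distinct gates $z,z'$ in it, and an integer $Y\ge1$ with the following property. From $k$ one can compute rational initial values such that for all $n\ge1$:*

- *$|y_g(n)|\le Y4^{-n}$ for every $g$;*
- *$y_z(n)$ and $y_{z'}(n)$ both equal $4^{-n}$ if $M$ halts on $k$ within $n$ steps, and both equal $0$ otherwise.*

**Proof.** Single gates compute $-y$, $-y/2$, $-(y+y')$ and $-\min(y,y')$. Compositions therefore provide copies, sums, differences, zero, halving, doubling, minima and maxima.

Encode a configuration of $M$ by a vector $\xi$ with entries in $[0,1]$. For each instruction $q$ it has an entry $\sigma_q$, which is 1 for the current instruction and 0 otherwise. For a counter holding $m$ it has the entry $a=2^{-m}$. Put $\sigma=\sum_q\sigma_q$, so that $\sigma=1$. Then $\zeta=\max(2a-\sigma,0)$ is 1 if the counter is zero, and 0 otherwise.

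Give every outcome of every instruction an indicator $\pi$. For a test $q$ the two indicators are $\min(\sigma_q,\zeta)$ and $\min(\sigma_q,\sigma-\zeta)$. For any other instruction the indicator is $\sigma_q$. Exactly one indicator is 1 and the others are 0. The next value of $\sigma_q$ is the sum of the indicators of the outcomes leading to $q$. The next value of $a$ is the sum over all outcomes of $\min(\pi,\rho a)$, where $\rho$ is $\frac12$, $2$ or $1$ according as that outcome increases, decreases or preserves the counter.

These formulas are positively homogeneous in $\xi$. Implement them by gates and halve each result twice. If the output gates hold $4^{1-n}\xi(n-1)$ at time $n-1$, they hold $4^{-n}\xi(n)$ at time $n$. Initialize them with $\xi(0)$, and all other gates with 0. Let $z$ be the output for the halting instruction and $z'$ a copy of it. Each $4^ny_g(n)$ is a fixed continuous function of the bounded vector $\xi(n-1)$, which gives $Y$. □

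The plan is as follows. The successive values taken by the coordinates of $\tau$ will stay close to a fixed decreasing sequence of numbers, called positions. The positions determine the order in which the greedy method treats the columns. The small deviations from the positions are the numbers $y_g(n)$. When $M$ halts, a deviation relaxes some later inequalities so much that all further values drop to zero.

### Construction

**1. Positions.** Choose rationals $2>\nu_1>\dots>\nu_h>1$. The *gate position* of gate $g$ at time $n\in\mathbb Z$ is $4^{-n}\nu_g$. Inputs are identified with their positions, which are larger than the position of the gate they feed. The *base* of a clause $(\kappa,I)$ at position $\lambda$ is

$$\beta=\kappa\lambda+\sum_{\mu\in I}\mu .$$

The *helper positions* are all numbers $2^i\beta$ and $2^i(\nu_z+\nu_{z'})$, $i\in\mathbb Z$.

The $\nu_g$ are chosen so that no helper position is a gate position. This is possible. The bases at time 0 and the number $\nu_z+\nu_{z'}$ lie between 1 and 20, so only finitely many linear equations have to be avoided. None of them is an identity, since each of these numbers involves at least two of the $\nu_g$ or equals $5\nu_g$ or $6\nu_g$.

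Each helper position $\lambda$ is given the single clause $(2,\emptyset)$, with base $2\lambda$. Thus every base is a helper position.

**2. Constants.** *Generation* $n$ consists of the positions in $(4^{-n},4^{1-n}]$. Each generation is finite, and the set of all positions is invariant under multiplication by 4. So there is a rational $\gamma\in(0,\frac12]$ such that $\mu\le(1-\gamma)\lambda$ for all positions $\mu<\lambda$. Put $\eta=\gamma/(4Y)$, choose an integer $K$ with $4^{-K}\le\eta/20$, and put

$$L=K+2,\qquad Q=4^{2L}.$$

Note that $K\ge4$. *Epoch* $e$ consists of the generations $eL,\dots,eL+L-1$. The positions in its last two generations are called *late*.

**3. Linear forms.** Introduce a variable $X(\lambda)$ for each position. Let $(\kappa,I)$ be a clause, with base $\beta$, at a position $\lambda$ of epoch $e$. Let $j\ge0$ be the least integer with $2^j\beta>4^{1-eL}$, and call $\omega=2^j\beta$ the *anchor*. Define

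$$F=\kappa X(\lambda)+\sum_{\mu\in I}X(\mu)+\sum_{i=0}^{j-1}X(2^i\beta)-X(\omega),\tag{5}$$

$$W_e=X(4^{-eL}\nu_z)+X(4^{-eL}\nu_{z'})-X\bigl(4^{-eL}(\nu_z+\nu_{z'})\bigr).\tag{6}$$

The *form of the clause* is $F+W_e$ if $\lambda$ is late, and $F$ otherwise. The following facts are used below.

- Both $F$ and $W_e$ vanish when $X(\mu)=\mu$ for all $\mu$.
- The three positions of $W_e$ lie in generation $eL$.
- Since $4<4^{eL}\omega<20$, the anchor is a late position of epoch $e-1$.
- All positions of the form lie in $[\lambda,\omega]$, and $\omega<Q\lambda$.
- All coefficients lie in $\{-1,0,1,2\}$, and that of $X(\lambda)$ is $\kappa$.
- The family of all forms is invariant under multiplication of the positions by $4^L$.

**4. Values.** For input $k$ and positions of generation at least 1, put $T^\circ(\lambda)=\lambda$ at a helper position, and $T^\circ(\lambda)=\lambda+\eta y_g(n)$ at $\lambda=4^{-n}\nu_g$. By Lemma 1,

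$$|T^\circ(\lambda)-\lambda|\le\gamma\lambda/4.\tag{7}$$

Let $E$ be the least $e\ge3$ such that $M$ halts within $eL$ steps, with $E=\infty$ if there is none. The positions of generation at least $EL+K$ are called *dead*. Put $T(\lambda)=0$ if $\lambda$ is dead, and $T(\lambda)=T^\circ(\lambda)$ otherwise. For positions $\mu<\lambda$, (7) gives

$$0\le T(\mu)\le(1+\gamma/4)(1-\gamma)\lambda<(1-3\gamma/4)\lambda.\tag{8}$$

It follows that $T(\mu)\le T(\lambda)$ whenever $\mu<\lambda$.

**5. Matrix.** Call two positions equivalent if their ratio is a power of $Q$. The finitely many classes are the columns of a matrix $D'$. Its rows are the forms of two consecutive epochs, with each variable replaced by its class. Distinct positions of one form are inequivalent, so the entries lie in $\{-1,0,1,2\}$. The matrix does not depend on $k$.

For a position $\lambda$ of epoch at least 1, the *window* $(\lambda/Q,\lambda]$ contains one position of each class. Let $\tau[\lambda]$ be the vector of their values $T$. Let $\lambda_1>\lambda_2>\dots$ be the positions of the epochs $1,2,\dots$. The window of $\lambda_1$ consists of epochs 1 and 2, which contain no dead position. So $\tau[\lambda_1]$ is positive and rational, and it can be computed from $k$.

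### Justification

**Lemma 2.** *Substitute the values $T$ for the variables. Then:*

(a) *$W_e\ge0$ for all $e\ge1$;*

(b) *every form of an epoch $e\ge2$ is nonnegative;*

(c) *every position of an epoch $e\ge3$ is dead or has a form which equals zero.*

**Proof.** For $e\le E$, $W_e=\eta\,(y_z(eL)+y_{z'}(eL))\ge0$. For $e>E$ all three terms of $W_e$ vanish. This proves (a). Moreover $W_e=0$ for $3\le e<E$, and $W_E=2\eta4^{-EL}$ if $E$ is finite.

Consider a position $\lambda$ of epoch $e\ge2$. There are three cases.

1. *$\lambda$ is not dead.* Then no position of its forms is dead. At a helper position $F=0$. At a gate position $F=\eta\,(\kappa y_g(n)+\sum_{y\in I}y)$. By (4) this is nonnegative for each clause and zero for at least one. Together with (a) this gives (b). If $\lambda$ is late, then $e<E$, so $W_e=0$ when $e\ge3$. This gives (c).

2. *$\lambda$ is dead and $e=E$.* Then $\lambda$ is late and its anchors are not dead. As in case 1, $F\ge0$ for the values $T^\circ$. Dead positions are at most $\theta=4^{1-EL-K}$, and their values $T^\circ$ are at most $2\theta$. Passing from $T^\circ$ to $T$ therefore lowers the first term of (5) by at most $4\theta$, the input sum by at most $4\theta$, and the geometric sum by at most $2\theta$. Hence
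$$F\ge-10\theta=-40\cdot4^{-K}4^{-EL}\ge-W_E .$$

3. *$e>E$.* The anchors are dead, so all terms of the forms vanish. □

The network holds only one window at a time, so a row may mix old and new values. The next lemma shows that this never obstructs the computation.

**Lemma 3.** *$D'\tau[\lambda_i]\ge0$ for every $i\ge1$.*

**Proof.** Fix a row. Among the forms which represent it, take the one whose anchor $\omega$ lies in the window of $\lambda_i$. It belongs to a position $\lambda$ of an epoch $e\ge2$. The value of the row is obtained by substituting $T(\mu)$ for $X(\mu)$ if $\mu$ is in the window, and $T(Q\mu)$ if $\mu$ lies below the window.

If $\lambda$ is in the window, then so are all positions of the form, and Lemma 2(b) applies.

Otherwise $X(\lambda)$ receives $T(Q\lambda)\ge T(\omega)$. Since $-X(\omega)$ is the only negative term of (5), $F$ is nonnegative. It remains to consider $W_e$, if it occurs. Its negative term has the largest of its three positions. If that position is in the window, the substitution can only raise the two positive terms above their values $T$. If it is not, all three positions are multiplied by $Q$, and the result is the value of $W_{e-2}$. Here $e-2\ge1$, because the new positions lie in the window. In both cases Lemma 2(a) applies. □

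**Theorem 2.** *Let $p\ge2$ and $\alpha_1=\alpha_2$. There are a planar acyclic graph and an algorithm which, for every $k\ge0$, assigns positive integer capacities to its arcs, such that:*

(a) *the sequence of flows produced by the greedy method does not depend on how ties are broken;*

(b) *the method stops if and only if $M$ halts on $k$;*

(c) *if $M$ halts after $H$ steps, the method makes at least $H$ augmentations.*

*Consequently termination on this graph is undecidable. No computable function of the largest capacity bounds the length of the runs that stop.*

**Proof.** Multiply all values $T$ by a common denominator of $\tau[\lambda_1]$. The conditions of Theorem 1 are homogeneous, so this factor is suppressed below.

*Reaching the first window.* Put $b=D'\tau[\lambda_1]$. By Lemma 3, $b\ge0$. Take an integer $B$ larger than all entries of $b$ and $\tau[\lambda_1]$. For each row $j$ append three columns to $D'$, with entries $-1,1,1$ in row $j$ and zeros elsewhere. Append to $\tau[\lambda_1]$ the corresponding coordinates

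$$5\cdot4^jB+b_j,\qquad3\cdot4^jB,\qquad2\cdot4^jB .$$

Call the results $D$ and $\tau^0$. Then $D\tau^0=0$, and $D$ does not depend on $k$. The required network is $G(D,\tau^0)$.

The appended coordinates are distinct and exceed all the others. Set them to zero one at a time, in decreasing order. Row $j$ then takes the values

$$0,\qquad5\cdot4^jB+b_j,\qquad2\cdot4^jB+b_j,\qquad b_j,$$

all of which are nonnegative. So Theorem 1 applies each time, with $\delta=\tau_l$. The greedy method is thus forced from the zero flow into state $\tau[\lambda_1]$. The appended coordinates are now zero and are omitted from here on.

*Moving the window.* Suppose the state is $\tau[\lambda_i]$ and $\lambda=\lambda_i$ is not dead. The vector $\tau[\lambda_{i+1}]$ arises by lowering one coordinate from $T(\lambda)$ to $T(\lambda/Q)$. By Lemma 3 all rows stay nonnegative.

The coordinate cannot be lowered further. Indeed $\lambda/Q$ lies in an epoch $e\ge3$, so Lemma 2(c) applies to it. Either the coordinate is now zero, or a form of $\lambda/Q$ equals zero. Such a form lies entirely in the new window and has a positive coefficient for this coordinate.

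The number defined by (3) is therefore

$$\delta=T(\lambda)-T(\lambda/Q)\ge(1-\gamma/4-2/Q)\lambda\ge(1-\gamma/2)\lambda,$$

where $1/Q\le4^{-K}\le\gamma/80$ was used. By (8), $\delta$ exceeds every other coordinate. By (7) and $\gamma\le\frac12$, also $\delta\ge\frac34\lambda>\frac12T(\lambda)$. By Theorem 1 the method does not stop, and its next state is $\tau[\lambda_{i+1}]$.

*Conclusion.* If $M$ does not halt, no position is dead and the method runs forever. If $M$ halts, the method continues up to the first dead position $\lambda_i$. There $\tau[\lambda_i]=0$, and the flow is maximal. All steps were forced, which proves (a) and (b).

In the halting case one augmentation is made for each position of the generations $L,\dots,EL+K-1$. Every generation has at least two positions, so there are at least $2(E-1)L\ge EL\ge H$ augmentations. This proves (c). By (b) and (c), either a test for termination or a computable bound would decide whether $M$ halts. □

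## 5. Examples.

An infinite run occurs in much smaller networks. In both examples $p=2$ and $\alpha_1=\alpha_2=\frac12$.

**The greedy method on seven nodes.** The arcs $(u,v)$ and $(v,w)$ have capacity 6. The remaining arcs are those in the other lines of the table, with capacities given by the middle column at $\varepsilon=1$. That column then describes the zero flow.

| direction | room before | room after |
|---|---|---|
| $s\to1$, $s\to2$ | $6\varepsilon$ | $3\varepsilon$ |
| $1\to u$, $2\to u$ | $4\varepsilon$ | $\varepsilon$ |
| $1\to w$, $2\to w$ | $2\varepsilon$ | $2\varepsilon$ |
| $u\to v$ | $6\varepsilon$ | $0$ |
| $w\to v$ | $0$ | $3\varepsilon$ |
| $u\to t$ | $2\varepsilon$ | $2\varepsilon$ |
| $w\to t$ | $4\varepsilon$ | $\varepsilon$ |
| $v\to t$ (two arcs) | $4\varepsilon,\ 2\varepsilon$ | $\varepsilon,\ 2\varepsilon$ |

Suppose each path carries more than $2\varepsilon$. The net number of traversals is then at most 1 where the room is $4\varepsilon$, and at most 0 where it is $2\varepsilon$. Counting at the nodes $1$, $2$ and $t$ forces equality on all these arcs.

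The augmentation therefore has the same effect as the paths $(s,1,u,v,t)$ and $(s,2,u,v,w,t)$, the first using the wider arc $(v,t)$. Each carries $3\varepsilon$, which gives the last column. That column is the middle one with $\varepsilon$ halved and $u,w$ interchanged. After $n$ steps $f=12(1-2^{-n})$, and the maximal value 12 is never reached.

**Widest paths on six nodes.** Another extension of the rule of [4] chooses each $P_i$ separately so as to maximize its *width*, the least room of its arcs. This rule need not stop either. Give the source arcs capacity 100 and the arcs $(1,u)$, $(w,1)$ capacity 30. Read the other arcs from the table as before.

| direction | room before | room after |
|---|---|---|
| $1\to u$ | $30\varepsilon$ | $0$ |
| $1\to w$ | $0$ | $15\varepsilon$ |
| $2\to u$ | $10\varepsilon$ | $10\varepsilon$ |
| $2\to w$ | $20\varepsilon$ | $5\varepsilon$ |
| $u\to t$ (two arcs) | $32\varepsilon,\ 8\varepsilon$ | $2\varepsilon,\ 8\varepsilon$ |
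| $w\to t$ (two arcs) | $16\varepsilon,\ 4\varepsilon$ | $16\varepsilon,\ 4\varepsilon$ |

The only paths of width greater than $16\varepsilon$ are $(s,1,u,t)$ and $(s,2,w,1,u,t)$, both using the wider arc $(u,t)$. Each carries $15\varepsilon$. Again the table repeats with $\varepsilon$ halved and $u,w$ interchanged.

### Remark

The other rule of Edmonds and Karp, to use paths with the fewest arcs, does carry over, together with its proof. Let $d(v)$ be the length of a shortest unsaturated path from $v$ to $t$ avoiding $s$. Room from $w$ to $v$ is created only when a chosen path goes from $v$ to $w$, and then $d(v)=d(w)+1$. So $d$ never decreases. Every augmentation but the last exhausts some direction $v\to w$ with $v\ne s$. Before that direction is exhausted again, $d(v)$ grows by at least 2. Hence $O(|N||A|)$ augmentations suffice, for arbitrary fractions.

It is left open whether Theorem 2 holds when all fractions are distinct, and whether it holds for the rule of the second example.
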